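\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{amssymb,amsmath}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathsf{D}}
\newcommand{\pf}{\noindent{\bf Proof:} }
\newcommand{\epf}{\hfill$\square$\medskip}

\begin{document}

\title{On the Sum Capacity of Partially Cognitive Radios with One-Sided
Interference and a Strong Cognitive Signal}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks what a known part of the legitimate user's message is worth to a
cognitive radio when the legitimate user gives up no rate. The channel is
Gaussian and one-sided: only the cognitive receiver sees interference, with gain
$0<|a|<1$. The cognitive transmitter knows a fraction $1/(1+\mu)$ of the
legitimate message. When the legitimate and cognitive powers $P_1,P_2$ satisfy
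$(1-a^2)P_2\ge 1000\,a^2(1+P_1)(1+a^2P_1)$, the largest cognitive rate and the
sum capacity are found in closed form for every $\mu$. They are attained by
dirty paper coding against one layer of a superposition code and treating the
other layer as noise. The condition is sharp up to its constant: the statement
is false if $1000$ is replaced by any number below $1$.

Revealing the known part to the cognitive receiver strictly raises these rates,
so the converse cannot use that genie. The same converse gives the capacity of
the Gaussian dirty paper channel with a rate-limited description of the state at
the encoder, under a corresponding lower bound on the transmit power.
\end{abstract}

\section{Introduction}

An overlay cognitive radio uses its knowledge of a legitimate user's message to
protect its own receiver from that user's signal. If it knows the whole message
and interferes only weakly with the legitimate receiver, the capacity region is
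known \cite{Wu}, \cite{Jovicic}, and dirty paper coding \cite{Costa} removes the
legitimate signal at no cost. If it knows nothing, the channel is an ordinary
interference channel. Treating interference as noise then gives the sum capacity
when the interference is weak and one-sided \cite{Sason}.

Less is known between these extremes. The partially cognitive transmitter was
studied in \cite{Maric}, where the capacity region is found under strong
interference. Chung, Sridharan, Vishwanath and Hwang \cite{Chung} require the
unknown part of the message to have at least $\mu$ times the rate of the known
part. They derive an outer bound and compare it with a scheme in which the
cognitive receiver decodes the unknown part. For the related model with
conferencing transmitters, the capacity region \cite{Wang} and the symmetric
sum capacity \cite{Bagheri} are known to within constant gaps.

This paper asks how the legitimate codebook should be organized so that the
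known part of the message is as useful as possible. The known part confines the
legitimate codeword to a subset of the codebook. A superposition code makes this
subset a small cloud, whose center can be precoded away. A scattered subset is a
serious competitor. It is easier to decode, and if it is a lattice coset it may
be all that a modulo precoder needs, as in the dirty multiple access channel
\cite{Philosof}.

We answer the question for the one-sided Gaussian channel with cross gain
$0<|a|<1$ and powers $P_1,P_2$, provided that
\begin{equation}\label{eq:theta}
\Theta\triangleq\frac{(1-a^2)P_2}{a^2(1+P_1)(1+a^2P_1)}
\end{equation}
is at least $1000$. Clouds are then optimal. With $C(x)=\frac12\log(1+x)$, the
sum capacity for every $\mu\ge0$ is
\begin{equation}\label{eq:sum}
C(P_1)+C\Big(\frac{P_2}{1+a^2p_\mu}\Big),\qquad
p_\mu=(1+P_1)^{\mu/(1+\mu)}-1 .
\end{equation}
The condition allows any interference-to-noise ratio $a^2P_1$ if $P_2$ is large
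enough. If $\Theta<1$, then (\ref{eq:sum}) can be exceeded for all large $\mu$.

The difficulty lies in the converse. The usual first step, taken in \cite{Chung}
and in the genie bound of \cite{Bagheri}, is to condition on the shared
information, which makes the inputs independent. That step is strictly lossy
here, since scattered subsets do win once the cognitive receiver is told the
shared part (Lemma \ref{lem:genie}). We must instead show that this receiver
cannot exploit structure which is visible only to someone holding the shared
part. The argument also applies to the problem of Heegard and El Gamal
\cite{Heegard}, in which an encoder has a rate-limited description of the
channel state. That problem has been solved when the receiver knows the state
\cite{Rosenzweig}, and its Gaussian version when the description is replaced by
a fixed noisy observation \cite{Peng}. We solve the Gaussian version with an
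arbitrary description and an uninformed receiver, for transmit powers above an
explicit threshold. We know of no earlier exact result for either problem in
these regimes.

Section II gives the models and the standard facts that we use. Section III
proves the outer bound, and Section IV records the achievable region. Section V
gives conditions under which they do and do not meet, and Section VI concludes.

\section{System Model and Preliminaries}

Logarithms are natural. Signals are random vectors in $\mathbb{R}^n$ with finite
second moments. We write $\langle H,H'\rangle=\frac1n\E[H^{\mathsf T}H']$ and
$\|H\|^2=\langle H,H\rangle$. \emph{All entropies, mutual informations and
divergences are divided by $n$.} A noise of variance $v$ is an
$\mathcal{N}(0,vI_n)$ vector. It is independent of everything else unless a
covariance is specified.

\subsection{One-Sided Gaussian Partially Cognitive Radio Channel}

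We use the Gaussian model of \cite{Chung} with no link from the cognitive
transmitter to the legitimate receiver:
\begin{equation}\label{eq:channel}
Y_1=X_1+Z_1,\qquad Y_2=aX_1+X_2+Z_2 .
\end{equation}
Here $0<|a|<1$, the noises have unit variance, and $\|X_i\|^2\le P_i$ with
$P_i>0$. The messages $W_0,W_1,W_2$ are independent and uniform, with rates
$R_0,R_1,R_2$. The legitimate input $X_1$ is a function of $(W_0,W_1)$, and the
cognitive input $X_2$ is a function of $(W_0,W_2)$. Receiver 1 decodes
$(W_0,W_1)$ and Receiver 2 decodes $W_2$. The capacity region $\mathcal{C}$ is
the closure of the set of triples achievable with vanishing average error
probability. The \emph{sum capacity at level $\mu$} is the maximum of
$R_0+R_1+R_2$ over $\mathcal{C}$ subject to $R_1\ge\mu R_0$.

\subsection{Dirty Paper Channel with a Described State}

The converse is proved for the channel
\begin{equation}\label{eq:dp}
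Y=X+S+Z,
\end{equation}
where $Z$ is a noise of variance $N>0$. The state $S$ and its description $W$
have an arbitrary joint law. The message $M$ is independent of $(S,W)$, and both
$M$ and $W$ take finitely many values. The input $X$ is a function of $(W,M)$
with $\|X\|^2\le P$. The receiver sees only $Y$.

In the \emph{rate-limited} case, $S\sim\mathcal{N}(0,QI_n)$ and $W$ is a
function of $S$ with at most $e^{nR}$ values, chosen as part of the code.

\subsection{Divergence from a Gaussian Law}

Let $\D_v(H|F)\ge0$ be the average divergence of the conditional law of $H$
given $F$ from $\mathcal{N}(0,vI_n)$. Then
\begin{align}
\D_v(H|F)&=\tfrac12\log(2\pi ev)+\frac{\|H\|^2-v}{2v}-h(H|F),\label{eq:D1}\\
\D_v(H|F,F')&=\D_v(H|F)+I(H;F'|F),\label{eq:D2}\\
\|\E[H|F]\|^2&\le 2v\,\D_v(H|F).\label{eq:D3}
\end{align}
The last line follows from (\ref{eq:D1}) and $\D_v(H-\E[H|F]\,|F)\ge0$. We also
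use three published results, each applied for every value of $F$ and then
averaged. In them, $G$ is a noise of variance $g>0$ and $O=H+G$.

\begin{itemize}
\item[F1.] The Gaussian logarithmic Sobolev inequality \cite{Gross}, together
with the formula $-\E[G|O,F]/g$ for the conditional score of $O$, gives
\[
\D_v(O|F)\le\frac1{2v}\Big\|\E\Big[O-\frac vg G\,\Big|\,O,F\Big]\Big\|^2 .
\]
\item[F2.] The I-MMSE relation and the monotonicity of the MMSE \cite{Guo} give
$I(H;O|F)\ge\frac1{2g}\|H-\E[H|O,F]\|^2$.
\item[F3.] The map $\tau\mapsto h(\sqrt\tau H+\sqrt{1-\tau}\,G\,|F)$ is concave
on $(0,1]$. Indeed, the entropy power of $H+\sqrt r\,G$ is concave in $r\ge0$
\cite{CostaEPI}. Its perspective is therefore concave, and so is the logarithm
of the perspective.
\end{itemize}

\section{The Outer Bound}

\subsection{Dirty Paper Channel with a Described State}

\begin{theorem}\label{thm:main}
Consider the channel (\ref{eq:dp}). Let $0<d\le Q$ satisfy
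\[
h(S|W)\ge\tfrac12\log(2\pi ed)\qquad\text{and}\qquad NP\ge1000\,Q(N+d).
\]
Then, for every block length,
\[
I(M;Y)\le C\Big(\frac P{N+d}\Big)+\frac{N}{80(N+d)}\,\D_Q(S).
\]
\end{theorem}

The proof splits $Y$ into three observations. Two of them are ordinary dirty
paper channels, and a code that does well on them must let the receiver estimate
Costa's auxiliary variable. The third carries the part of $S$ that the encoder
cannot predict. We show that any structure the receiver finds in that part would
be structure in $S$ itself, of which a nearly Gaussian $S$ has little.

The splitting is modeled on the incremental channel of \cite{Guo} and the
auxiliary receivers of \cite{Gohari}. Closeness of a good code's output to a
Gaussian law was used for interference channels in \cite{Polyanskiy}. The
correlated noises below, and the rotation and convexity steps of Lemma
\ref{lem:phi}, are those of the jointly normalized observations in \cite{Tan}.

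\medskip\noindent\textit{Constants}: Put $B=N+d$ and
\begin{gather*}
u=\frac{1000Q}{N+1000Q},\qquad z=\frac B{1-u},\qquad y=\frac1{6z},\qquad
\eta=1-2yB=\frac{2+u}3,\qquad k=\frac{P+6z}{P+B},\\
g=\eta B-d,\qquad g_0=g\,\frac{1-2u/3}{1-u},\qquad
t_0=\frac1{d+g_0},\quad t_1=\frac1{d+Q},\quad
t_2=\frac{k^2}z,\quad t_3=\frac{k^2}{2z}.
\end{gather*}
The assumption on $P$ says that $z\le P+B$, so $k\le7$. Since $B(1-u)\le N$, we
have $g=N-B(1-u)/3\ge2N/3$. Using $Q(1-u)=Nu/1000$ and $t_0\le1/g_0$, we obtain
\begin{equation}\label{eq:num}
\frac Qz=\frac NB\cdot\frac u{1000},\qquad Qt_0\le0.0045u,\qquad
dt_1\le\frac12,\qquad Qt_2\le0.049u,\qquad Qt_3\le0.0245u .
\end{equation}
In particular $d(t_0+t_1+t_2+t_3)<1$ and $1-d(t_1+t_2)>4/9$.

\medskip\noindent\textit{Signals}: Put
\[
T=\E[S|W],\qquad V=S-T,\qquad U=X+\frac P{P+B}\,T,\qquad
\delta=\|V\|^2-d,\qquad \kappa=\D_Q(S).
\]
Then $\E[V|W,M]=0$. The assumption on $h(S|W)=h(V|W)$ gives $\delta\ge0$.

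Let $G_0,\dots,G_3$ be jointly Gaussian noises with
\[
\mathrm{Cov}(G_i,G_j)=\big(\mathbf{1}\{i=j\}/t_i-d\big)I_n ,
\]
and put $V_j=V+G_j$. This covariance is positive definite because
$d\sum_jt_j<1$. Note that $G_0$ has variance $g_0$ and $G_1$ has variance $Q$.
Let $G_4,G_5,G_6$ be further noises of variances $1/(2y)$, $1/y$ and $g$. Put
$\tilde X=X+G_4$ and $G_J=G_4+k(G_2-G_3)$. The variance of $G_J$ is
$3z+k^2(1/t_2+1/t_3)=1/y$. It is uncorrelated with $(G_0,G_1)$, and hence
independent of that pair. The three observations are
\[
J=X+kT+G_J,\qquad L=U+G_5,\qquad K=\eta U+V+G_6 .
\]
Substitution shows that $yB(J+L)+K$ equals $X+S$ plus a noise of variance
$2yB^2+g=N$. Therefore
\begin{equation}\label{eq:split}
I(M;Y)\le I(M;J,L,K).
\end{equation}
Substitution also shows that $T$ cancels in the following two expressions:
\begin{align}
\Big\|U-\frac{yP}{1+yP}J\Big\|^2&=\Big\|\frac{X-yPG_J}{1+yP}\Big\|^2
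\le\frac P{1+yP},\label{eq:lin1}\\
\Big\|U-\frac{yP}{1+2yP}(J+L)\Big\|^2
&=\Big\|\frac{X-yP(G_J+G_5)}{1+2yP}\Big\|^2\le\frac P{1+2yP}.\label{eq:lin2}
\end{align}
Finally, put
\[
F=(J,L,M),\qquad \Delta=\eta\,(U-\E[U|F]),\qquad s=C(2yP)-I(M;J,L).
\]
Given $W$, the variable $F$ is independent of $(V,G_0,G_1,G_6)$. The vector
$\Delta$ is a function of $(W,F)$, so it is orthogonal to $V_0$.

We now prove four lemmas. For $0<t\le1/d$, let $\phi(t)=\D_{1/t}(V+G|W)$, where
$G$ is a noise of variance $1/t-d$. Let $\phi(0)=0$.

\begin{lemma}\label{lem:phi}
The function $\phi$ is convex on $[0,1/d]$, and $\phi(1/d)\le\delta/(2d)$. For
$\mathcal{I}\subset\{0,1,2,3\}$ and $j\notin\mathcal{I}$,
\[
\D_{1/t_j}\big(V_j\,\big|\,(V_i)_{i\in\mathcal{I}},W\big)
\le\frac{t_j\,\delta}{2\,(1-d\sum_{i\in\mathcal{I}}t_i)} .
\]
\end{lemma}

\pf With $\tau=dt$ and $G$ of unit variance, (\ref{eq:D1}) gives
\[
\phi(t)=\tfrac12\log(2\pi e)+\frac{t\delta}2
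-h\big(\sqrt{\tau}\,V/\sqrt d+\sqrt{1-\tau}\,G\,\big|\,W\big).
\]
This is convex by F3, and is at most $\delta/(2d)$ at $t=1/d$. Conditioning on
$V$ gives $0\le\phi(t)\le t\delta/2-\frac12\log(1-dt)$, so $\phi$ is continuous
at $0$.

Let $c=(\sqrt{t_i})_{i\in\mathcal{I}}$ and $t=|c|^2$. The tuple
$(\sqrt{t_i}\,V_i)_{i\in\mathcal{I}}$ is $cV$ plus Gaussian noise of covariance
$I-d\,cc^{\mathsf T}$ in each coordinate. Rotate $c$ onto the first axis. The
first component becomes $\sqrt t\,V$ plus a noise of variance $1-dt$, and the
others become independent standard noises. Given $W$, the divergence of the
tuple from the standard Gaussian law is therefore $\phi(t)$. By the chain rule,
the quantity to be bounded is $\phi(t+t_j)-\phi(t)$. By convexity and
$\phi(t)\ge0$, this is at most $t_j\phi(1/d)/(1/d-t)$. \epf

\begin{lemma}\label{lem:s}
We have $s\ge0$ and
\[
\D_{P+1/(2y)}(\tilde X|W)\le s,\qquad I(W;L,M|J)\le s,\qquad
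\|\Delta\|^2\le 2s/y .
\]
\end{lemma}

\pf Given $W$, the pair $(J,L)$ is equivalent to one observation of $X$ in noise
of variance $1/(2y)$. Since $M$ and $W$ are independent, (\ref{eq:D1}) gives
\[
I(M;J,L)\le I(M;J,L|W)=h(\tilde X|W)-h(G_4)
\le C(2yP)-\D_{P+1/(2y)}(\tilde X|W).
\]
This proves the first inequality and $s\ge0$. Next,
\begin{align*}
I(M;J,L)&\stackrel{(a)}=I(M;J|W)-I(W;M|J)+I(W,M;L|J)-I(W;L|J,M)\\
&\stackrel{(b)}\le C(yP)+C\Big(\frac{yP}{1+yP}\Big)-I(W;L,M|J)\\
&=C(2yP)-I(W;L,M|J),
\end{align*}
where $(a)$ uses the chain rule and the independence of $M$ and $W$, and $(b)$
uses $I(W,M;L|J)=h(L|J)-h(G_5)$ and (\ref{eq:lin1}). This proves the second
inequality. It implies $I(U;L|J,M)=I(W;L|J,M)\le s$. The third inequality now
follows from F2 and $\eta\le1$. \epf

The next two lemmas use a second copy of the unpredictable part of the state.
Draw $V_0'$ from the conditional law of $V_0$ given $W$, independently of
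everything else given $W$. Put
\[
O=\Delta+V_0,\qquad O'=\Delta+V_0',\qquad A=S+G_1=T+V_1 .
\]
The first lemma says that $(F,O,O')$ predicts $S$ hardly better than a multiple
of $J$ does.

\begin{lemma}\label{lem:pred}
There is a real number $\lambda$ such that
$\rho\triangleq\|\E[A-\lambda J\,|\,F,O,O']\|$ satisfies
\[
\rho^2\le4Q\Big[\kappa+2s+\frac{2t_0}y\,s
+\frac\delta2\Big(3t_0+\frac94t_3\Big)\Big].
\]
\end{lemma}

\pf Define a reference law by keeping the noises and replacing $T,V,X$ with
independent white Gaussian vectors of mean zero and variances $Q-d$, $d$, $P$.
Under this law, $A$ given $J$ is $\mathcal{N}(\lambda J,\sigma^2I_n)$ for some
$\lambda$ and some $0<\sigma^2\le2Q$.

Let $A_2=S+G_2$, so that $J=\tilde X+k(A_2-V_3)$. Under the reference law,
$S\sim\mathcal{N}(0,QI_n)$, and $(A,A_2)$, $V_3$ and $\tilde X$ are mutually
independent. Write $\D(\cdot)$ for the divergence of the true law of a tuple
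from its reference law. Then
\begin{align*}
\D_{\sigma^2}(A-\lambda J|J)
&\stackrel{(a)}\le\D(A,J)\le\D(A,A_2,V_3,\tilde X)\\
&=\D(A,A_2)+\D_{1/t_3}(V_3|A,A_2)+\D_{P+1/(2y)}(\tilde X|A,A_2,V_3)\\
&\stackrel{(b)}\le\kappa+\D_{1/t_3}(V_3|V_1,V_2,W)+\D_{P+1/(2y)}(\tilde X|W)\\
&\stackrel{(c)}\le\kappa+\tfrac98\,t_3\delta+s .
\end{align*}
Here $(a)$ is the chain rule followed by data processing. Step $(b)$ uses data
processing from $S$ in the first term, and adds $W$ to the conditioning in the
other two by (\ref{eq:D2}). Step $(c)$ uses Lemmas \ref{lem:phi} and
\ref{lem:s}.

Since $A$ and $F$ are independent given $W$, Lemma \ref{lem:s} gives
$I(A;L,M|J)\le I(W;L,M|J)\le s$. Further,
\begin{align*}
I(A;O,O'|F)&=I(A;O|F)+I(A;O'|O,F)\\
&\stackrel{(a)}\le\D_{1/t_0}(O|A,W,F)+\D_{1/t_0}(O'|A,O,W,F)\\
&\stackrel{(b)}=t_0\|\Delta\|^2+\D_{1/t_0}(V_0|V_1,W)+\D_{1/t_0}(V_0|W)\\
&\stackrel{(c)}\le\frac{2t_0}y\,s+t_0\delta+\frac{t_0\delta}2 ,
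\end{align*}
where $(a)$ follows from (\ref{eq:D2}), $(b)$ from (\ref{eq:D1}) and the
orthogonality of $\Delta$ to $V_0$ and $V_0'$, and $(c)$ from Lemmas
\ref{lem:phi} and \ref{lem:s}. By (\ref{eq:D3}) and (\ref{eq:D2}),
\[
\rho^2\le2\sigma^2\big[\D_{\sigma^2}(A-\lambda J|J)+I(A;L,M|J)+I(A;O,O'|F)\big],
\]
and the three bounds give the claim. \epf

The second lemma says that the divergence $\phi(t_0)$, which is visible given
$W$, is lost without $W$ up to an error controlled by $\rho$.

\begin{lemma}\label{lem:copy}
$I(W;O|F)\ge\phi(t_0)-t_0\rho^2$.
\end{lemma}

\pf Let $\xi=V-(d/g_0)G_0$ and $f=\E[\Delta+\xi\,|\,O,F]$. Since
$1/t_0=d+g_0$, F1 gives
\begin{equation}\label{eq:lsi}
\D_{1/t_0}(O|F)\le\frac{t_0}2\|f\|^2 .
\end{equation}
Write $f=f_0+f_1$ with $f_0=\E[f|W,F]$. Let $f'$ be the same function as $f$,
evaluated at $(O',F)$. Given $(W,F)$, the vectors $f$ and $f'$ are independent
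and identically distributed. Hence $\|f-f'\|^2=2\|f_1\|^2$, and $f-f'$ is
orthogonal to every function of $(W,F)$.

The covariances give $G_1=-(d/g_0)G_0+G^\perp$, where $G^\perp$ has mean zero
and is independent of $(F,O,O')$. Thus
\[
A-\lambda J=(T-\lambda J)+\xi+G^\perp .
\]
The first and last terms are orthogonal to $f-f'$. Also
$\langle f',\xi\rangle=0$, because $\E[\xi|W,F,O']=0$. Since $f-f'$ is a
function of $(F,O,O')$, we get
\[
\langle f,\xi\rangle=\langle f-f',A-\lambda J\rangle\le\sqrt2\,\|f_1\|\,\rho .
\]
By the definition of $f$ and the Cauchy--Schwarz inequality,
\[
\|f\|^2=\langle f_0,\Delta\rangle+\langle f,\xi\rangle
\le\|f_0\|\,\|\Delta\|+\sqrt2\,\|f_1\|\,\rho
\le\|f\|\sqrt{\|\Delta\|^2+2\rho^2}.
\]
So (\ref{eq:lsi}) yields $\D_{1/t_0}(O|F)\le\frac{t_0}2\|\Delta\|^2+t_0\rho^2$.
On the other hand, (\ref{eq:D1}) gives
$\D_{1/t_0}(O|W,F)=\frac{t_0}2\|\Delta\|^2+\phi(t_0)$. By (\ref{eq:D2}), the
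difference of these two divergences is $I(W;O|F)$. \epf

\noindent{\bf Proof of Theorem \ref{thm:main}:} By (\ref{eq:split}),
\begin{equation}\label{eq:start}
I(M;Y)\le C(2yP)-s+h(K|J,L)-h(K|F).
\end{equation}
The vector $V+G_6$ has power $\eta B+\delta$ and is orthogonal to the error in
(\ref{eq:lin2}). Also
\[
\frac{\eta^2P}{1+2yP}+\eta B=\frac{\eta(P+B)}{1+2yP}
=\Big(\frac{2y}\eta+\frac1{P+B}\Big)^{-1}.
\]
The Gaussian bound on entropy and $\log(1+x)\le x$ therefore give
\begin{equation}\label{eq:upper}
h(K|J,L)\le\tfrac12\log(2\pi e\eta B)+C(P/B)-C(2yP)
+\frac\delta2\Big(\frac{2y}\eta+\frac1{P+B}\Big).
\end{equation}

Next, let $t=1/(\eta B)=1/(d+g)$, so that $t_0<t<1/d$. Put
\[
w=\frac{1-dt}{1-dt_0}\in(0,1),\qquad
\beta=wt_0=\frac{tg}{g_0}=\frac9{z(2+u)(3-2u)}\le\frac3z .
\]
Then $t=wt_0+(1-w)/d$, and
\begin{align}
h(K|F)-\tfrac12\log(2\pi e\eta B)
&\stackrel{(a)}=\frac{t\delta}2-\phi(t)+I(W;K|F)\nonumber\\
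&\stackrel{(b)}\ge w\Big[\frac{t_0\delta}2-\phi(t_0)\Big]+I(W;K|F)\nonumber\\
&\stackrel{(c)}\ge w\Big[\frac{t_0\delta}2-\phi(t_0)+I(W;O|F)\Big]\nonumber\\
&\stackrel{(d)}\ge\beta\Big(\frac\delta2-\rho^2\Big).\label{eq:lower}
\end{align}
Step $(a)$ uses $h(K|W,F)=h(V+G_6|W)$ and (\ref{eq:D1}). Step $(b)$ is Lemma
\ref{lem:phi}. Step $(c)$ uses $w\le1$ and data processing: jointly with
$(W,F)$, the vector $O$ has the law of $K-\eta\E[U|F]$ plus a noise of variance
$g_0-g$. Step $(d)$ is Lemma \ref{lem:copy}.

Since $P+B\ge z$,
\[
\frac{2y}\eta+\frac1{P+B}\le\frac{3+u}{z(2+u)}
=\beta\,\frac{(3+u)(3-2u)}9\le\beta\Big(1-\frac u3\Big).
\]
Combining (\ref{eq:start})--(\ref{eq:lower}) with Lemma \ref{lem:pred} and
$1/y=6z$, we obtain
\[
I(M;Y)-C(P/B)\le4\beta Q\,\kappa
-s\,\big(1-8\beta Q-48\beta z\,Qt_0\big)
-\frac{\beta\delta}2\Big(\frac u3-12Qt_0-9Qt_3\Big).
\]
By (\ref{eq:num}) and $\beta z\le3$, the first parenthesis is at least
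$1-0.024-0.648>0$, and the second is at least $u(1/3-0.054-0.2205)>0$. Both $s$
and $\delta$ are nonnegative, and $4\beta Q\le12Q/z\le N/(80B)$. The theorem
follows. \epf

\subsection{One-Sided Gaussian Partially Cognitive Radio Channel}

\begin{definition}
Let $\mathcal{R}_{out}$ be the set of nonnegative triples $(R_0,R_1,R_2)$ such
that $R_0+R_1\le C(P_1)$ and, with $p=e^{2R_1}-1$,
\[
R_2\le C\Big(\frac{P_2}{1+a^2p}\Big)
+\frac{1-a^2}{80(1+a^2p)}\,\big(C(P_1)-R_0-R_1\big).
\]
\end{definition}

\begin{theorem}\label{thm:outer}
For the channel (\ref{eq:channel}) with $\Theta\ge1000$, we have
$\mathcal{C}\subset\mathcal{R}_{out}$.
\end{theorem}

\pf The bound $R_0+R_1\le C(P_1)$ is the point-to-point converse. The error
probabilities depend only on the two marginal channels. We may therefore take
$Z_2=aZ_1+Z$, with $Z$ a noise of variance $N=1-a^2$. Then $Y_2$ has the form
(\ref{eq:dp}), with
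\[
X=X_2,\qquad S=aY_1,\qquad W=W_0,\qquad M=W_2,\qquad P=P_2 .
\]
Let $Q=a^2(1+P_1)$, so that $\|S\|^2\le Q$. Fano's inequality at Receiver 1
gives, with $\epsilon_n\to0$,
\[
h(Y_1|W_0)\ge\tfrac12\log(2\pi e)+R_1-\epsilon_n,\qquad
h(Y_1)\ge\tfrac12\log(2\pi e)+R_0+R_1-\epsilon_n .
\]
The first inequality says that $h(S|W)\ge\frac12\log(2\pi ed)$ for
$d=a^2e^{2(R_1-\epsilon_n)}$, which also forces $d\le Q$. The second, with
(\ref{eq:D1}), gives $\D_Q(S)\le C(P_1)-R_0-R_1+\epsilon_n$. The assumption
$\Theta\ge1000$ reads $NP\ge1000Q(N+Q)$, so Theorem \ref{thm:main} applies.
Fano's inequality at Receiver 2 gives $R_2\le I(W_2;Y_2)+\epsilon_n$, and
$N+d\to1+a^2p$ as $n\to\infty$. \epf

\section{Achievable Region for the Gaussian Channel}

The scheme uses the standard superposition and dirty paper encoders, as in
\cite{Chung}. Unlike there, Receiver 1 decodes $W_0$ first, and Receiver 2 does
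not decode $W_1$.

\begin{definition}
Let $\mathcal{R}_{in}$ be the set of nonnegative triples such that, for some
$p\in[0,P_1]$,
\[
R_0\le C(P_1)-C(p),\qquad R_1\le C(p),\qquad
R_2\le C\Big(\frac{P_2}{1+a^2p}\Big).
\]
\end{definition}

\begin{theorem}\label{thm:inner}
For the channel (\ref{eq:channel}), we have $\mathcal{R}_{in}\subset\mathcal{C}$.
\end{theorem}

\pf \textit{Legitimate user}: Send $X_1=X_{10}(W_0)+X_{11}(W_1)$, using
independent Gaussian codebooks of powers $P_1-p$ and $p$, with the usual
arbitrarily small back-off in power. Receiver 1 decodes $W_0$ at any rate below
$C((P_1-p)/(1+p))=C(P_1)-C(p)$. It then decodes $W_1$ at any rate below $C(p)$.

\textit{Cognitive user}: Averaged over the codebooks, $aX_{10}$ is a white
Gaussian state known to Transmitter 2, and $aX_{11}+Z_2$ is an independent noise
of variance $1+a^2p$. By \cite{Costa}, a dirty paper code whose transmitted words
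all have power at most $P_2$ achieves any rate below $C(P_2/(1+a^2p))$. Both
average error probabilities vanish, so a suitable pair of codebooks exists. \epf

\section{Conditions of Optimality of the Achievable Region}

We first show that the bounds meet whenever the legitimate user operates at its
own capacity, and that no sum rate is gained by leaving that face of the region.

\begin{theorem}\label{thm:capacity}
Consider the channel (\ref{eq:channel}) with $0<|a|<1$ and $\Theta\ge1000$.
\begin{enumerate}
\item A nonnegative triple with $R_0+R_1=C(P_1)$ lies in $\mathcal{C}$ if and
only if
\begin{equation}\label{eq:face}
R_2\le C\Big(\frac{P_2}{1-a^2+a^2e^{2R_1}}\Big).
\end{equation}
\item For every $\mu\ge0$, the sum capacity at level $\mu$ equals
(\ref{eq:sum}).
\end{enumerate}
\end{theorem}

\pf The first part follows from Theorems \ref{thm:outer} and \ref{thm:inner}.
For the second, the corner of $\mathcal{R}_{in}$ with $p=p_\mu$ has
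$R_1=\mu R_0$ and sum rate (\ref{eq:sum}). Suppose that some triple in
$\mathcal{C}$ with $R_1\ge\mu R_0$ has a larger sum. After time sharing with
that corner, we may assume that $\ell=C(P_1)-R_0-R_1$ lies in $[0,1]$.

Let $p=e^{2R_1}-1$ and $\nu=(1-a^2)/(1+a^2p)$. Since
$R_1\ge\frac\mu{1+\mu}(R_0+R_1)\ge C(p_\mu)-\ell$, we have
$1+p_\mu\le(1+p)e^{2\ell}$. Hence
\[
\frac{1+a^2p_\mu}{1+a^2p}\le\nu+(1-\nu)e^{2\ell}.
\]
It follows that
\begin{align*}
R_2-C\Big(\frac{P_2}{1+a^2p_\mu}\Big)
&\stackrel{(a)}\le\tfrac12\log\big(\nu+(1-\nu)e^{2\ell}\big)+\frac{\nu\ell}{80}\\
&\stackrel{(b)}\le\ell-\frac\nu2(1-e^{-2\ell})+\frac{\nu\ell}{80}
\stackrel{(c)}\le\ell ,
\end{align*}
where $(a)$ uses Theorem \ref{thm:outer} and $C(cx)\le C(x)+\frac12\log c$ for
$c\ge1$, $(b)$ uses $\log(1-x)\le-x$, and $(c)$ uses $1-e^{-2\ell}\ge4\ell/5$ on
$[0,1]$. So the sum rate is at most (\ref{eq:sum}), a contradiction. \epf

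The same converse applies directly to the rate-limited dirty paper channel.

\begin{theorem}\label{thm:helper}
If $NP\ge1000\,Q(N+Qe^{-2R})$, the rate-limited dirty paper channel of Section
II-B has capacity
\[
C\Big(\frac P{N+Qe^{-2R}}\Big).
\]
\end{theorem}

\pf Let $d=Qe^{-2R}$. We have $h(S|W)\ge h(S)-R=\frac12\log(2\pi ed)$ and
$\D_Q(S)=0$. Theorem \ref{thm:main} and Fano's inequality give the converse.

Achievability is the Gaussian form of the scheme of \cite{Heegard}, and is
trivial for $R=0$. For $R>0$, fix $d'\in(d,Q)$ and draw $\lfloor e^{nR}\rfloor$
Gaussian codewords $T(w)$ of power $Q-d'$. Consider the ideal model in which $W$
is uniform and $S$ is $T(W)$ plus a noise of variance $d'$. There, dirty paper
coding against $T(W)$ achieves any rate below $C(P/(N+d'))$. Since
$R>\frac12\log(Q/d')$, the law of this $S$ approaches $\mathcal{N}(0,QI_n)$ in
expected total variation \cite{Han}. In the true model, draw $W$ from its ideal
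conditional law given $S$. The error probability then changes by $o(1)$. Fix a
good codebook and a good realization of the randomness used to draw $W$, and let
$d'\downarrow d$. \epf

Next we show that a condition on $\Theta$ is needed in Theorem
\ref{thm:capacity}.

\begin{lemma}\label{lem:necessary}
Let $0<p<P_1$ and $(1-a^2)P_2<a^2(1+p)(1+a^2p)$. Then $\mathcal{C}$ contains a
triple with $R_1=C(p)$ and $R_0+R_1=C(P_1)$ that violates (\ref{eq:face}). In
particular, if $\Theta<1$, the sum capacity exceeds (\ref{eq:sum}) for all
sufficiently large $\mu$.
\end{lemma}

\pf Let $N=1-a^2$, $d=a^2(1+p)$ and $B=N+d$. For small $|x|$, apply Theorem
\ref{thm:inner} with $R_1=C(p)+x/2$, $R_0=C(P_1)-R_1$ and cognitive power
$P_2-xd$. The cognitive rate is
\[
r(x)=C\Big(\frac{P_2-xd}{N+de^x}\Big),\qquad\text{and}\qquad
r''(0)=\frac d2\Big(\frac1{B+P_2}-\frac N{B^2}\Big).
\]
This derivative is positive exactly when $NP_2<dB$, which is the assumption.
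Equal time sharing between $x$ and $-x$ preserves $R_0$, $R_1$ and the average
powers, and gives a cognitive rate above $r(0)$ for small $x\ne0$. The last
statement follows because $p_\mu\uparrow P_1$. \epf

Finally, we justify the claim that the usual genie cannot prove Theorem
\ref{thm:capacity}.

\begin{lemma}\label{lem:genie}
Suppose that $W_0$ is revealed to Receiver 2. Then, for all $R_0,R_1>0$ with
$R_0+R_1=C(P_1)$, a cognitive rate violating (\ref{eq:face}) is achievable.
\end{lemma}

\pf Let $R_1=C(p)$, so that $0<p<P_1$. Choose $p'\in(0,p)$ so close to $p$ that
\[
C(p)-C(p')<C\Big(\frac{a^2(P_1-p')}{1+P_2+a^2p'}\Big).
\]
Use Gaussian layers of powers $P_1-p'$ and $p'$. Index the first by $W_0$
together with a part of $W_1$ of rate $C(p)-C(p')$, and the second by the rest
of $W_1$. Receiver 1 decodes as in Theorem \ref{thm:inner}. Transmitter 2 uses an
ordinary Gaussian codebook. Knowing $W_0$, Receiver 2 decodes the first layer
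with everything else treated as noise, and subtracts it. It then obtains any
rate below $C(P_2/(1+a^2p'))$. \epf

\section{Conclusions}

For the one-sided Gaussian partially cognitive radio channel with $0<|a|<1$ and
$\Theta\ge1000$, we found the sum capacity at every level of cognition, and the
whole face of the capacity region on which the legitimate user loses no rate.
Both formulas fail for some levels of cognition when $\Theta<1$. The converse
also gives the capacity of the rate-limited Gaussian dirty paper channel under
the power condition of Theorem \ref{thm:helper}. We have not optimized the
constant $1000$. The range $1\le\Theta<1000$, the rest of the capacity region,
and two-sided interference are not settled here.

\begin{thebibliography}{19}
\bibitem{Wu}
W. Wu, S. Vishwanath and A. Arapostathis, ``On the capacity of Gaussian weak
interference channels with degraded message sets,'' arXiv:cs/0605072, 2006.
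\bibitem{Jovicic}
A. Jovi\v{c}i\'{c} and P. Viswanath, ``Cognitive radio: An information-theoretic
perspective,'' {\it IEEE Trans. Inform. Theory}, vol. 55, 2009.
\bibitem{Costa}
M. H. M. Costa, ``Writing on dirty paper,'' {\it IEEE Trans. Inform. Theory},
vol. 29, pp. 439--441, 1983.
\bibitem{Sason}
I. Sason, ``On achievable rate regions for the Gaussian interference channel,''
{\it IEEE Trans. Inform. Theory}, vol. 50, 2004.
\bibitem{Maric}
I. Mari\'{c}, A. Goldsmith, G. Kramer and S. Shamai, ``On the capacity of
interference channels with a partially-cognitive transmitter,'' {\it Proc. IEEE
Int. Symp. Inform. Theory}, 2007.
\bibitem{Chung}
G. Chung, S. Sridharan, S. Vishwanath and C. S. Hwang, ``On the capacity of
partially cognitive radios,'' arXiv:0812.4985, 2008.
\bibitem{Wang}
I.-H. Wang and D. N. C. Tse, ``Interference mitigation through limited
transmitter cooperation,'' arXiv:1004.5421, 2010.
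\bibitem{Bagheri}
H. Bagheri, A. S. Motahari and A. K. Khandani, ``On the symmetric Gaussian
interference channel with partial unidirectional cooperation,''
arXiv:0909.2777, 2009.
\bibitem{Philosof}
T. Philosof, R. Zamir, U. Erez and A. Khisti, ``Lattice strategies for the dirty
multiple access channel,'' {\it IEEE Trans. Inform. Theory}, vol. 57, 2011.
\bibitem{Heegard}
C. Heegard and A. El Gamal, ``On the capacity of computer memory with defects,''
{\it IEEE Trans. Inform. Theory}, vol. 29, 1983.
\bibitem{Rosenzweig}
A. Rosenzweig, Y. Steinberg and S. Shamai, ``On channels with partial channel
state information at the transmitter,'' {\it IEEE Trans. Inform. Theory},
vol. 51, 2005.
\bibitem{Peng}
Y. Peng and D. Rajan, ``Noisy DPC and application to a cognitive channel,''
arXiv:0901.2934, 2009.
\bibitem{Gross}
L. Gross, ``Logarithmic Sobolev inequalities,'' {\it Amer. J. Math.}, vol. 97,
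1975.
\bibitem{Guo}
D. Guo, S. Shamai and S. Verd\'{u}, ``Mutual information and minimum mean-square
error in Gaussian channels,'' {\it IEEE Trans. Inform. Theory}, vol. 51, 2005.
\bibitem{CostaEPI}
M. H. M. Costa, ``A new entropy power inequality,'' {\it IEEE Trans. Inform.
Theory}, vol. 31, 1985.
\bibitem{Gohari}
A. Gohari and C. Nair, ``Outer bounds for multiuser settings: The auxiliary
receiver approach,'' {\it IEEE Trans. Inform. Theory}, vol. 68, 2022.
\bibitem{Polyanskiy}
Y. Polyanskiy and Y. Wu, ``Wasserstein continuity of entropy and outer bounds
for interference channels,'' arXiv:1504.04419, 2015.
\bibitem{Tan}
S. Tan and S. A. Jafar, ``An exact universal noisy-interference region in
reduced parameters for the two-user Gaussian interference channel,''
arXiv:2612.33640, 2026.
\bibitem{Han}
T. S. Han and S. Verd\'{u}, ``Approximation theory of output statistics,''
{\it IEEE Trans. Inform. Theory}, vol. 39, 1993.
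\end{thebibliography}
\end{document}
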